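# Split cuts and feasible bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andersen, Cornuéjols and Li proved that the split closure of a mixed integer linear program is described by intersection cuts, provided that infeasible and non-optimal bases are allowed. In this paper, we show that infeasible bases can be avoided at polynomial cost, in the following sense. Let the linear programming relaxation be a rational polytope. Call a basis, formed from original constraints and earlier cuts, feasible if its basic solution satisfies all original constraints; it may violate earlier cuts. Then every split cut is implied, up to an additive error $\varepsilon$, by a number of intersection cuts from feasible bases that is polynomial in the size of the data and in $\log(1/\varepsilon)$. The same holds for every sequence of split cuts, and it remains true when the cuts are rounded to polynomially many bits. The error can be removed for pure integer programs and for proofs of infeasibility. In contrast, a program with one binary variable can require exponentially many cuts from optimal bases.

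## 1. Introduction

In 1960, Gomory [16] showed how to read a cut for a Mixed Integer Linear Program (MILP) from a row of an optimal simplex tableau. Balas [2] gave such cuts a geometric form: a basis defines a cone, and a disjunction violated by the apex of the cone yields an intersection cut. Cook, Kannan and Schrijver [12] later studied split cuts, which are derived from the whole relaxation. Much of the theory of cutting planes is stated for this larger family.

The two families were connected by Balas and Perregaard [4] for 0–1 disjunctions, and by Andersen, Cornuéjols and Li [1] in general. Every split cut is implied by the constraints and by intersection cuts, if infeasible and non-optimal bases are admitted. A polygon in [1, Fig. 3] shows that the infeasible bases cannot be omitted (see also [13]). This matters because a linear programming solver ends at a feasible basis, whatever objective it is given. Infeasible bases have to be found by special pivots [4] or through an auxiliary linear program [3, 9].

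The example in [1] concerns a single round of cuts. A cutting plane method also uses bases that contain earlier cuts. The question for such a method is how many cuts from feasible bases it takes to replace one cut from an infeasible basis. The difficulty is that the basis and the disjunction determine the cut. Its direction cannot be chosen, and it may be very shallow.

The main contribution of this paper is to show that polynomially many cuts suffice, up to an exponentially small error, if cuts may be left out of the linear program and restored later. The bound extends to whole sequences of split cuts.

We know of no earlier polynomial bound of this kind. Fischetti and Salvagnin [15] obtained strong computational results by keeping Gomory cuts in a pool and changing the objective to reach new feasible bases. Owen and Mehrotra [17] proved convergence in the limit for disjunctive cuts derived from the whole relaxation. Polynomial bounds on the length or rank of split cut proofs are given in [5, 7, 8], for cuts that need not be intersection cuts from feasible bases. We transfer the bounds of [7, 8] to this restricted family.

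### 1.1. Notation

We write linear inequalities as $f\ge 0$, where $f$ is an affine function on $\mathbb R^n$. The norm $\|f\|$ is the sum of the absolute values of its $n+1$ coefficients. For a vector $m$, $|m|$ is its $\ell_1$-norm and $m(I):=\sum_{i\in I}m_i$. Logarithms are to base 2.

The relaxation of the MILP is
$$P:=\{x\in\mathbb R^n : s_i(x)\ge 0,\ i\in M\},$$
and the variables $x_j$, $j\in N_I$, are integer. The nonzero affine functions $s_i$ are called the *rows*. Throughout, $P$ is a non-empty polytope. For a set $G$ of affine functions, let $P(G):=\{x\in P: g(x)\ge0,\ g\in G\}$.

A *split function* is a function $y(x)=\pi^Tx-\pi_0$, where $(\pi,\pi_0)$ is integral, $\pi\ne0$, and $\pi_j=0$ for $j\notin N_I$. An inequality $c\ge0$ is a *split cut* for a polytope $Q$ and $y$ if it holds on both $Q\cap\{y\le0\}$ and $Q\cap\{y\ge1\}$. A *split proof* with $H$ rounds is a list $c_1,\dots,c_\ell$ divided into $H$ consecutive groups, such that each $c_i\ge0$ is a split cut for the polytope defined by the rows and the earlier groups.

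The rows, the given split cuts and their split functions are assumed to have integer coefficients of absolute value at most $\Delta$, where $\Delta\ge2$. We put
$$\kappa:=((n+1)\Delta)^{n+2}\ge 64 .$$

A *basis* is a set $B$ of $n$ affine functions with linearly independent gradients. Their common zero is the basic solution $x(B)$. The basis is *feasible* if $x(B)\in P$.

A *feasible derivation* is a sequence of cuts, each of which is the intersection cut (Sect. 2.1) of a feasible basis made of rows and earlier cuts. Thus each cut comes from a primal feasible tableau of a linear program that contains all the rows and at most $n$ earlier cuts. A derivation with set of cuts $G$ *implies* the inequalities that hold on $P(G)$. Rows have rank 0, and the rank of a cut is one more than the largest rank in its basis. The rank of a derivation is the largest rank of its cuts.

### 1.2. Main Contributions

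The first contribution (Theorem 1) is that every split cut $c\ge0$ has a feasible derivation of $c\ge-\varepsilon$ with $O(n^3\log(n\Delta)+n^2\log(1/\varepsilon))$ cuts. The bound does not depend on the number of rows, and the dependence on $\log\Delta$ is necessary.

The second contribution (Theorem 2) is a polynomial bound for arbitrary split proofs. It does not follow by iterating Theorem 1, because the derived cuts need not have small coefficients. We prove a bound that is independent of their encoding length.

These results have four restrictions.

- A basic solution may violate earlier cuts that are not in its basis. We prove no bound for the case in which all cuts must stay in the linear program.
- For inequalities that involve continuous variables, the error $\varepsilon$ is positive.
- We bound the number of exact cuts, but the encoding length only of rounded cuts.
- The split cuts are given. We do not address how to find them.

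The rest of this paper is organized as follows. Sect. 2 states the results and gives two examples that limit them. Sect. 3 describes the bases that we use. Sect. 4 shows how to derive one split cut, and Sect. 5 treats split proofs.

## 2. Outline

### 2.1. Bases and intersection cuts

Let $B$ be a basis and $y$ a split function with $t:=y(x(B))\in\,]0,1[$. There is a unique expansion $y-t=\sum_{f\in B}\lambda_ff$. Collecting the positive and the negative terms gives
$$y-t=U-V,\qquad U:=\sum_{\lambda_f>0}\lambda_ff,\quad V:=\sum_{\lambda_f<0}|\lambda_f|f. \tag{1}$$
The *intersection cut* [1, 2] is $U/(1-t)+V/t\ge1$. After multiplying by $t(1-t)$ and using (1), it becomes
$$U-(1-t)\,y\ \ge\ 0. \tag{2}$$
If $y=x_j-\pi_0$, then (1) is the tableau row of $x_j$, and (2) is Gomory's mixed integer cut with all nonbasic variables treated as continuous.

We also consider cuts computed with finite precision. A *rounding rule with error $\eta$* replaces each cut $f$, when it is derived, by some $\tilde f$ such that $\tilde f\ge f$ on $P$ and $\|\tilde f-f\|\le\eta\|f\|$. Later bases contain $\tilde f$ in place of $f$. The case $\eta=0$ gives exact cuts. Cuts are exact unless rounding is mentioned.

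### 2.2. Split cuts and split proofs

**Theorem 1.** *Let $c\ge0$ be a split cut for $P$ and $y$, and let $0<\varepsilon\le1$. There is a feasible derivation that uses only the split function $y$, has*
$$O\big(n^3\log(n\Delta)+n^2\log(1/\varepsilon)\big)$$
*cuts, and implies $c\ge-\varepsilon$.*

The idea is the following. Since $c\ge0$ holds when $y\le0$, some function $c+\alpha y$ is a nonnegative combination of constraints. We keep a list of at most $n+1$ inequalities whose sum is close to a function of this form, and we try to reduce $\alpha$ to zero. A derivation is not allowed to add the sum itself as a new constraint.

To find the next cut, we *reverse* all inequalities in the list and maximize $y$ over what remains of $P$. The optimum gives a feasible basis, and its cut replaces one member of the list. We measure the volume spanned by the list, divided by the product of the depths of its members. Each cut reduces this ratio by a constant factor. The depths are bounded, so after polynomially many cuts the list is nearly linearly dependent. One member can then be dropped at the price of a small error, and this happens at most $n+1$ times.

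The argument is related to the analysis of Newton's method by Radzik [18] and to rescaling methods for linear programming such as [10].

Theorem 1 is the case $\ell=H=1$ of the following result.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $c_1,\dots,c_\ell$ be a split proof for $P$ with $H$ rounds, let $0<\varepsilon\le1$, and put*
$$N:=\big\lceil Cn^2\big(Hn\log(n\Delta)+\log(1/\varepsilon)\big)\big\rceil .$$

(i) *There is a feasible derivation with at most $\ell N$ cuts and rank at most $HN$ that implies $c_i\ge-\varepsilon$ for all $i$. It uses only the split functions of the proof.*

(ii) *The same holds under every rounding rule with error at most $2^{-N}$. In particular, it holds with cuts whose coefficients have $O(N)$ bits.*

(iii) *If $\varepsilon<1$ and $c_i$ involves only integer variables, then after at most one further exact cut, with split function $-c_i$, the derivation implies $c_i\ge0$.*

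If a split proof ends with the empty set, we may append the cut $-1\ge0$ and take $\varepsilon=1/2$. The derivation then also ends with the empty set. So there is no error for proofs of infeasibility. By (iii), there is none for pure integer programs either.

**Corollary 1.** *Suppose that all variables are integer. The integer hull of $P$ is described by the rows and a feasible derivation whose rank is polynomial in the encoding length of $P$. For fixed $n$, it is described by the rows and a feasible derivation with polynomially many cuts.*

**Corollary 2.** *Suppose that $0\le x_j\le1$ on $P$ for $j\in N_I$. Let $c$ have integer coefficients bounded by $\Delta$, and suppose that a branch-and-bound tree with $T$ nodes, branching on these variables, proves $c\ge0$. Then $c\ge-\varepsilon$ is implied by a feasible derivation with $T\cdot\mathrm{poly}(n,\log\Delta,\log(1/\varepsilon))$ cuts, each read from the tableau row of a single 0–1 variable.*

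### 2.3. Two examples

It is natural to ask whether Theorem 1 holds with *optimal* bases when $c\ge0$ is a bound on the objective. Cutting only at the optimum is known to fail to terminate in some cases [5, 17]. The next example shows that it can be exponentially slow, even when cuts may be removed and restored freely.

Let $q\ge2$ be an integer and $\lambda:=1-1/q$. Consider
$$\begin{aligned}\max\ \ &x_1+x_2\\ \text{s.t. }\ &0\le x_1\le y,\quad 0\le x_2\le\lambda y,\quad y\le1,\quad y\in\mathbb Z,\\ &x_1\le\lambda x_2+2(1-y),\quad x_2\le\lambda x_1+2(1-y).\end{aligned}$$
After scaling the rows, we can take $\Delta=2q$. The inequality $x_1+x_2\le0$ is a split cut for $y$. By Theorem 1, $O(\log q)$ cuts from feasible bases imply $x_1+x_2\le2/3$.

**Proposition 1.** *Suppose that every cut is derived for the split function $y$ from an optimal basis of the linear program given by the rows and some subset of the earlier cuts. Then at least $q/2-1$ cuts are needed to imply $x_1+x_2\le2/3$.*

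*Proof.* We show by induction that each of the first $K$ cuts is $x_1\le\lambda^jy$ with $j$ even or $x_2\le\lambda^jy$ with $j$ odd, where $j\le K+1$.

Let $x_1\le\alpha_1y$ and $x_2\le\alpha_2y$ be the tightest inequalities of this form in the linear program. By parity, $\alpha_1\neq\alpha_2$. The two cases are symmetric, so assume $\alpha_2\le\lambda\alpha_1$. Put $\sigma:=\alpha_1-\lambda\alpha_2>0$ and
$$g_1:=\alpha_1y-x_1,\quad g_2:=\alpha_2y-x_2,\quad g_3:=\lambda x_2+2(1-y)-x_1 .$$
These three functions vanish at a point with $y=t:=2/(2+\sigma)$, where all other constraints are slack.

For $\nu:=(\alpha_1+\alpha_2)/(2+\sigma)\in\,]0,1[$ we have
$$x_1+x_2=2\nu-(1-\nu)g_1-(1+\lambda\nu)g_2-\nu g_3 .$$
So $\{g_1,g_2,g_3\}$ is the only optimal basis. Since $(2+\sigma)(y-t)=g_1-\lambda g_2-g_3$, the cut (2) is $g_1-\sigma y\ge0$, that is, $x_1\le\lambda\alpha_2y$. This completes the induction.

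After $K$ cuts, the point with $y=2/3$ and $x_1=x_2=\frac23\lambda^{K+1}$ is still feasible. The bound $2/3$ therefore requires $1/2\ge\lambda^{K+1}\ge1-(K+1)/q$. □

The second example shows that the term $\log\Delta$ in Theorem 1 is needed, already in the plane. For integers $-q\le i\le j\le q$, put
$$g_{ij}:=3^i(1-y)+3^{-j}y-z .$$
Let $P$ be defined by $0\le y\le1$, $z\ge0$ and $g_{ii}\ge0$ for $|i|\le q$, with $y$ integer. We can take $\Delta=9^q$. The infeasible basis $\{g_{-q,-q},g_{qq}\}$ gives the split cut $c:=1-3^qz\ge0$.

**Proposition 2.** *Every feasible derivation that uses only the split function $y$ and implies $c\ge-1$ has at least $2q=\log_3\Delta$ cuts.*

*Proof.* Inductively, all cuts have the form $g_{ij}$. Indeed, a basis with $0<y<1$ consists of some $g_{ij}$ and $g_{i'j'}$ with $i<i'$ and $j<j'$, and its cut is $g_{ij'}$.

At its basic solution, $z\ge3^{-j}y$ and $z\ge3^{i'}(1-y)$. If $i'\ge j+2$, this gives $g_{j+1,j+1}\le z/3+z/3-z<0$. Hence a feasible basis has $i'\le j+1$.

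Say that $g_{ij}$ covers $k$ if $i\le k<j$. Each cut covers at most one number that was not covered before. With fewer than $2q$ cuts, some $k\in\{-q,\dots,q-1\}$ is uncovered. The point with $z=3^{-k}y=3^{k+1}(1-y)$ then satisfies all rows and cuts. It has $z=1/(3^k+3^{-k-1})>2\cdot3^{-q}$, so $c<-1$. □

## 3. Reversed inequalities and feasible bases

We begin with two estimates. They are standard in the sensitivity analysis of linear programs (compare [11]).

**Lemma 1.** *Let $f$ be an affine function with real coefficients.*

(i) *$|f(x)|\le\kappa\|f\|$ for all $x\in P$.*

(ii) *Let $f=\sum_j\xi_j\sigma_j$, where $\xi\ge0$ and the affine functions $\sigma_j$ have integer coefficients bounded by $\Delta$. Then $f=\sum_j\xi'_j\sigma_j$ for some $0\le\xi'\le\xi$ with $\sum_j\xi_j'\|\sigma_j\|\le\kappa\|f\|$.*

*Proof.* (i) By Cramer's rule, the coordinates of the vertices of $P$ are at most $n!\Delta^n\le\kappa$ in absolute value.

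(ii) Consider the pointed polyhedron $\{\zeta\ge0:\sum_j\zeta_j\sigma_j=f\}$. Write $\xi=\xi'+\xi''$, where $\xi'$ is a convex combination of vertices and $\xi''\ge0$ is a recession direction. A vertex has at most $n+1$ nonzero entries, and by Cramer's rule each is at most $n!\Delta^n\|f\|$. Since $\|\sigma_j\|\le(n+1)\Delta$, the bound follows. □

**Lemma 2.** *Let $I\subseteq M$, let $a\in\mathbb R^M_+$, and let $\psi$ be an affine function. If the equation*
$$\sum_{i\in M}v_is_i=\sum_{i\in I}u_is_i+\sum_{i\in M}a_is_i+\psi$$
*has a solution $u,v\ge0$, then it has one with $\sum_{i\in I}u_i\|s_i\|\le\kappa\|\psi\|$.*

*Proof.* Apply Lemma 1(ii) to $\psi=\sum_{M}|v_i-a_i|(\pm s_i)+\sum_Iu_i(-s_i)$. In the resulting solution, the new value of $v_i$ lies between $a_i$ and its old value, so it is nonnegative. □

At any point of a derivation, we call a function *available* if it is a positive multiple of a row or of a cut derived so far. The next lemma provides all the bases that we use.

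**Lemma 3.** *Let $f_1,\dots,f_p$ and the members of the finite set $G$ be available. Suppose that*
$$R:=\{x\in P(G): f_r(x)\le0,\ r=1,\dots,p\}$$
*is non-empty and that $t:=\max_R y\in\,]0,1[$. Let $\mathcal D$ be the polyhedron of all $(\omega,v)\ge0$ such that*
$$y-t=U-V,\qquad U:=\sum_{r=1}^p\omega_rf_r,\quad V:=\sum_{i\in M}v_is_i+\sum_{g\in G}v_gg. \tag{3}$$
*Then $\mathcal D\ne\emptyset$. For every vertex of $\mathcal D$, the inequality $U-(1-t)y\ge0$ is the intersection cut of a feasible basis of available functions.*

*Proof.* By linear programming duality, $\mathcal D\neq\emptyset$. Let $x^*$ be a vertex of $R$ with $y(x^*)=t$.

At a vertex of $\mathcal D$, the functions with positive multipliers are linearly independent. By complementary slackness they vanish at $x^*$, so their gradients are linearly independent as well. Since $x^*$ is a vertex of $R$, we can extend them to a basis $B$ by adding constraints of $R$ that are tight at $x^*$. Then $x(B)=x^*\in P$, and (3) is the expansion (1) for $B$. The claim follows from (2). □

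## 4. Deriving one split cut

Throughout this section, $y$ is a split function with $\|y\|\le\kappa$. We extend a given feasible derivation, which may be empty. No assumption is made on the number or the encoding length of its cuts. In Sect. 4.1 we assume that a suitable starting point exists. In Sect. 4.2 we remove this assumption.

### 4.1. Main case

**Proposition 3.** *Let $\Theta\ge\kappa$. Let $h_1,\dots,h_k$ be available functions of norm one, where $0\le k\le n+1$, and let $G$ be a finite set of available functions. Let $w\in\mathbb R^k$ be positive, let $\alpha,\beta\ge0$, and suppose that $|w|,\alpha,\beta\le\Theta$. Put*
$$c:=\sum_{i=1}^kw_ih_i-\alpha y .$$
*Assume that $c+\beta(1-y)\ge0$ on $P(G)$. Assume also that there are a point $x^0\in P$ and a partition $\{1,\dots,k\}=I_0\cup I_1$ such that*

(a) *$y(x^0)\ge1/\Theta$, and $g(x^0)\ge\|g\|/\Theta$ for $g\in G$;*

(b) *for $i\in I_0$, $h_i$ is a positive multiple of a row and $h_i(x^0)=0$;*

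(c) *for $i\in I_1$, $h_i(x^0)\le-1/\Theta$.*

*Then, under any rounding rule with error at most $\Theta^{-27}$, the derivation can be extended by $O(n^2\log\Theta)$ cuts for $y$ so that some sum $\varphi$ of available functions satisfies $\|\varphi-c\|\le1/\Theta$. The norms of the summands add up to at most $|w|+1+\alpha(\kappa+1)$.*

The proof occupies the rest of this subsection. Recall that $\Theta\ge64$ and $\Theta\geq k$. We write $m\cdot h:=\sum_im_ih_i$.

We maintain a list $f_1,\dots,f_p$ of available functions, each with a representation
$$f_r=m_r\cdot h-\gamma_ry+e_r,\qquad m_r\in\mathbb R^k_+\setminus\{0\},\quad\gamma_r\ge0,\quad\|e_r\|\le\Theta^{-8}\gamma_r. \tag{4}$$
The terms $e_r$ come only from rounding. Initially $p=k$ and $f_r=w_rh_r$, with $\gamma_r=0$ and $e_r=0$.

When a member is multiplied by a scalar, so is its representation. A member multiplied by zero is deleted. We call a member *original* if it is one of the initial members $w_ih_i$ with $i\in I_0$, possibly rescaled.

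Let $\Gamma:=\sum_r\gamma_r$, and let $R$ be as in Lemma 3. The procedure is as follows.

**Step 1.** If $\Gamma\ge\alpha-\Theta^{-3}$, stop.

**Step 2.** Suppose that some $\nu\in\mathbb R^p$ satisfies $\max_r|\nu_r|=1$ and $|\sum_r\nu_rm_r|\le\Theta^{-8}$. Choose its sign so that some $\nu_r=1$, multiply each $f_r$ by $1-\nu_r$, and go to Step 1. If there is no such $\nu$, go to Step 3.

**Step 3.** Let $t:=\max_Ry$ and $d:=1-t$. Choose a vertex $(\omega,v)$ of $\mathcal D$ that minimizes the sum of $\omega_r\|f_r\|$ over the original members. Derive the cut $U-dy$, and let $\tilde f=U-dy+\tilde e$ be its rounding. If $\omega=0$, stop.

Otherwise, let $\omega_{r^*}$ be a largest entry of $\omega$ and put $\theta:=1/\omega_{r^*}$. Replace $f_{r^*}$ by $\theta\tilde f$, multiply every other $f_r$ by $1-\theta\omega_r$, and go to Step 1.

In Step 3 we write $m_U:=\sum_r\omega_rm_r$, and we define $\gamma_U$ and $e_U$ in the same way. The new member is given the representation
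$$\big(\theta m_U,\ \theta(\gamma_U+d),\ \theta(e_U+\tilde e)\big).$$

Besides (4), the procedure maintains the following three properties, which hold initially:
$$\Big|\sum_rm_r-w\Big|\le(k-p)\,\Theta^{-8}, \tag{5}$$
$$m_r(I_0)\le\Theta^{10}\gamma_r\quad\text{for every member that is not original}, \tag{6}$$
$$x^0\in R. \tag{7}$$
In the next two lemmas we assume (4)–(7). The first shows that Lemma 3 applies in Step 3.

**Lemma 4.** *In Step 3, $\Theta^{-1}\le t\le1-\Theta^{-6}$.*

*Proof.* The lower bound follows from (7) and (a). By (4),
$$\sum_rf_r=c+(\alpha-\Gamma)y+E,\qquad E:=\Big(\sum_rm_r-w\Big)\cdot h+\sum_re_r. \tag{8}$$
Since $\Gamma<\alpha\le\Theta$, (4) and (5) give $\|E\|\le2\Theta^{-7}$.

Evaluate (8) at a point of $R$ with $y=t$. There the left-hand side is at most 0, and $c\ge-\beta(1-t)$. Also $\alpha-\Gamma>\Theta^{-3}$. With Lemma 1(i) we get
$$\beta(1-t)\ge\Theta^{-4}-2\Theta^{-6}\ge\Theta^{-5}.$$
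The claim follows from $0\le\beta\le\Theta$. □

The second lemma bounds the multipliers, so that the new cut is not too shallow. This is the only place in this subsection where the integrality of the rows is used.

**Lemma 5.** *In Step 3,*
$$m_U(I_0)\le\Theta^{10}(\gamma_U+d),\qquad|m_U|\le\Theta^{12},\qquad\|\tilde e\|\le\Theta^{-8}d .$$

*Proof.* First let $(\omega,v)$ be any point of $\mathcal D$, and put $V_G:=\sum_{g\in G}v_gg$. By (3), $V(x^0)-U(x^0)=t-y(x^0)\le1$. By (a)–(c), (4) and Lemma 1(i),
$$V(x^0)\ge\|V_G\|/\Theta,\qquad-U(x^0)\ge\big(m_U(I_1)+\gamma_U/2\big)/\Theta .$$
Hence
$$\|V_G\|+m_U(I_1)+\gamma_U/2\le\Theta. \tag{9}$$

Let $U_0$ be the part of $U$ that comes from original members. Then (3) can be written as
$$\sum_{i\in M}v_is_i=U_0+A+\psi .$$
Here $A$ collects the terms $h_i$, $i\in I_0$, of the other members, so it is a nonnegative combination of rows, and
$$\psi:=\sum_{i\in I_1}(m_U)_ih_i-\gamma_Uy+e_U-V_G+t-y .$$
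By (9), $\|\psi\|\le2\Theta(\Theta+1)+1+\Theta\le\Theta^3$.

By Lemma 2, we can change the multipliers of the rows and of the original members so that the objective minimized in Step 3 is at most $\kappa\Theta^3\le\Theta^4$. The vertex chosen in Step 3 therefore satisfies this bound too.

For this vertex, (6) and $d\ge\Theta^{-6}$ give
$$m_U(I_0)\le\Theta^4+\Theta^{10}\gamma_U\le\Theta^{10}(d+\gamma_U).$$
Together with (9), this yields $|m_U|\le\Theta^4+2\Theta^{11}+\Theta\le\Theta^{12}$. Finally,
$$\|U-dy\|\le|m_U|+(\gamma_U+1)(\Theta+1)\le\Theta^{13},$$
so $\|\tilde e\|\le\Theta^{-14}\le\Theta^{-8}d$. □

**Lemma 6.** *Steps 2 and 3 preserve (4)–(7). A point $x\in R$ with $y(x)\ge1/\Theta$ stays in $R$. In particular, $t$ never decreases.*

*Proof.* Step 2 multiplies the members by nonnegative numbers, deletes at least one, and changes $\sum_rm_r$ by at most $\Theta^{-8}$. So all claims hold for Step 2.

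Step 3 leaves $\sum_rm_r$ unchanged and does not increase $p$. The new member has $\theta m_U\ge m_{r^*}$, and it satisfies (4) and (6) by Lemma 5. For $x\in P$ with $y(x)\ge1/\Theta$, we have $|\tilde e(x)|\le\Theta^{-7}d\le d\,y(x)/2$. Hence
$$\tilde f(x)\le U(x)-d\,y(x)/2. \tag{10}$$
If $x\in R$, then $U(x)\le0$, so $\tilde f(x)\le0$. □

The following is the key lemma.

**Lemma 7.** *Step 3 is executed $O(n^2\log\Theta)$ times.*

*Proof.* Put $o(t):=t/(1-t)$. For the analysis we maintain a reference point $\bar x$ and a linear functional $D$ on affine functions, which measures depth. Initially $D=0$.

We make an *update* at the start of the first execution of Step 3, and at the start of each later one in which $o(t)>2\,o(y(\bar x))$. In an update, $\bar x$ becomes a point of $R$ with $y(\bar x)=t$, and
$$D\leftarrow\tfrac12(D+D_{\bar x}),\qquad\text{where}\quad D_x(f):=-\frac{f(x)}{1-y(x)} .$$
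By Lemma 4, $\Theta^{-1}\le o(t)\le\Theta^6$, so there are at most $1+7\log\Theta$ updates.

At all times, $D$ is a combination of the functionals $D_x$ of past reference points, with nonnegative weights of sum at most one. The current reference point has weight $1/2$. By Lemma 6 all these points lie in $R$, so $D(f_r)\ge0$ for all $r$.

*Each cut gains depth.* Consider an execution of Step 3, after its update if there is one. Let $x$ be a past or current reference point. Since $V(x)\ge0$, (3) gives
$$D_x(U)\le\frac{t-y(x)}{1-y(x)}\le t .$$
By (10), $D_x(\tilde f)\ge D_x(U)+d\,o(y(x))/2$. For the current reference point, the last term is at least $d\,o(t)/4=t/4$. Therefore
$$D(U)\le t,\qquad D(\tilde f)\ge D(U)+t/8. \tag{11}$$

Give each member the weight
$$W_r:=D(f_r)+\Theta^{-13}|m_r|>0 .$$
By (11) and Lemmas 4 and 5, $\sum_r\omega_rW_r\le t+1/\Theta\le2t$. So the weight of the new member $\theta\tilde f$ is at least
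$$\theta\Big(\sum_r\omega_rW_r+\frac t8\Big)\ \ge\ \frac{17}{16}\,\theta\sum_r\omega_rW_r\ \ge\ \frac{17}{16}\,W_{r^*}. \tag{12}$$

*The potential.* Let $\mathrm{vol}$ be the $p$-dimensional volume of the parallelepiped spanned by $m_1,\dots,m_p$, and put
$$\Phi:=\frac{\mathrm{vol}}{W_1\cdots W_p}.$$
Suppose that Step 3 changes the list but not $p$. The new vector $\theta m_U$ is $m_{r^*}$ plus a combination of the other vectors, so substituting it for $m_{r^*}$ does not change the volume. Rescaling another member multiplies the volume and the weight of that member by the same factor. By (12), the step multiplies $\Phi$ by at most $16/17$.

An update at most halves each weight, so it multiplies $\Phi$ by at most $2^p$.

*Bounds on the potential.* Hadamard's inequality gives $\mathrm{vol}\le\prod_r|m_r|$. Hence $\Phi\le\Theta^{13p}$ at all times.

When Step 3 begins, Step 2 does not apply. Thus each $m_r$ has Euclidean distance at least $\Theta^{-8}/\sqrt k\ge\Theta^{-9}$ from the span of the others, and $\mathrm{vol}\ge\Theta^{-9p}$. Moreover, $|m_r|\le\Theta+1$ by (5), and $\gamma_r\le\alpha\le\Theta$. So $\|f_r\|\le(\Theta+1)^2$, and Lemmas 1(i) and 4 give
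$$W_r\le\Theta^7(\Theta+1)^2+1\le\Theta^{10}.$$
Hence $\Phi\ge\Theta^{-19p}$ whenever a cut is about to be derived.

*Counting.* Let $K_p$ and $J_p$ be the numbers of executions of Step 3 and of updates while the list has $p$ members. These executions are consecutive, since $p$ never increases. The bounds above give
$$(17/16)^{K_p-1}\le\Theta^{32p}\,2^{pJ_p},$$
so $K_p\le1+12p\,(32\log\Theta+J_p)$. Summing over $0\le p\le n+1$ and using $\sum_pJ_p\le1+7\log\Theta$ proves the lemma. □

*Proof of Proposition 3.* Step 2 changes the list at most $k$ times, so by Lemma 7 the procedure stops after $O(n^2\log\Theta)$ cuts. By Lemma 3, they extend the feasible derivation. There are three cases.

If the procedure stops in Step 1 with $\Gamma\le\alpha$, take $\varphi:=\sum_rf_r$. By (8), $\|\varphi-c\|\le\Theta^{-2}+2\Theta^{-7}$.

If it stops in Step 1 with $\Gamma>\alpha$, put $\lambda:=\alpha/\Gamma$ and take $\varphi:=\lambda\sum_rf_r+(1-\lambda)\,w\cdot h$. Then $\varphi-c=\lambda E$, which has norm at most $2\Theta^{-7}$.

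If it stops in Step 3, then $\tilde f=-dy+\tilde e$. Take $\varphi:=w\cdot h+(\alpha/d)\tilde f$. By Lemma 5, $\|\varphi-c\|\le\Theta^{-7}$.

In the first two cases, the bound on the norms of the summands follows from $\sum_r\|f_r\|\le|w|+1+\Gamma(\kappa+1)$. In the third, it follows from $\|\tilde f\|\le d(\kappa+1)$. □

### 4.2. Reduction to the main case

We say that an affine function $f$ has a *certificate of weight $\mu$* if there are multipliers $u_g\ge0$ on the cuts $g$ derived so far such that
$$f-\sum_gu_gg\ge0\ \text{ on }P,\qquad\sum_gu_g\|g\|\le\mu .$$
In this case the derivation implies $f\ge0$.

For split proofs, it is important that the weight in the conclusion of the next proposition is linear in $\mu$ and independent of $\varepsilon$.

**Proposition 4.** *Let $\mu\ge1$, $0<\varepsilon\le1$, $\|c\|\le\mu$ and $0\le\alpha,\beta\le\mu$. Suppose that $c+\alpha y$ and $c+\beta(1-y)$ have certificates of weight $\mu$. Put $\Theta:=6\kappa^2\mu/\varepsilon$. Under any rounding rule with error at most $\Theta^{-27}$, the derivation can be extended by $O(n^2\log\Theta)$ cuts for $y$ so that $c+\varepsilon$ has a certificate of weight $\kappa^3\mu$.*

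*Proof.* Scale the cuts derived so far to norm one. Let $v$ be the vector of multipliers in the certificate of $c+\beta(1-y)$, and put $\tau:=\varepsilon/(6\mu)\ge1/\Theta$. We choose a certificate for the other side of the disjunction that is close to $v$, by solving
$$\begin{aligned}\min\ \ &\rho+\tau\alpha'+\tau\sum_g|u_g-v_g|\\ \text{s.t. }\ &c+\rho+\alpha'y=\sum_gu_gg+\sum_{i\in M}a_is_i+a_0,\\ &\rho,\ \alpha',\ u,\ a,\ a_0\ge0 .\end{aligned} \tag{13}$$
By Farkas' lemma, the certificate of $c+\alpha y$ gives a feasible solution of value at most $3\tau\mu=\varepsilon/2$. Hence an optimal solution exists and satisfies
$$\rho\le\varepsilon/2,\qquad\alpha'\le3\mu,\qquad|u-v|\le3\mu,\qquad|u|\le4\mu .$$
If $\alpha'=0$, then $u$ is already the required certificate. Assume $\alpha'>0$.

*The starting point.* By linear programming duality, the equation in (13) has a multiplier $\Lambda$, a linear functional on affine functions, with the following properties:

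- $0\le\Lambda(1)\le1$, and $\Lambda(1)=0$ if $a_0>0$;
- $\Lambda(s_i)\ge0$, with equality if $a_i>0$;
- $\Lambda(y)=\tau$;
- $\Lambda(g)=-\tau$ if $u_g>v_g$, and $\Lambda(g)\ge\tau$ if $u_g<v_g$.

If $\Lambda(1)=0$, then $\Lambda$ is the derivative along a recession direction of $P$. Since $P$ is bounded, $\Lambda$ would be zero, which contradicts $\Lambda(y)=\tau$. So $\Lambda(1)>0$, $a_0=0$, and $\Lambda(f)=\Lambda(1)f(x^0)$ for a point $x^0\in P$.

Let $G:=\{g:u_g<v_g\}$. Since $\Lambda(1)\le1$, we have $y(x^0)\ge\tau$, $g(x^0)\ge\tau$ for $g\in G$, and $g(x^0)\le-\tau$ if $u_g>v_g$.

*Cancelling the common part.* Put
$$Z:=\sum_g\min(u_g,v_g)\,g,\qquad A:=\sum_{u_g>v_g}(u_g-v_g)g+\sum_ia_is_i,\qquad c':=c+\rho-Z .$$
By (13), $c'=A-\alpha'y$. Furthermore,
$$c'+\beta(1-y)=\Big(c+\beta(1-y)-\sum_gv_gg\Big)+\rho+\sum_{g\in G}(v_g-u_g)g ,$$
which is nonnegative on $P(G)$.

By (13), $\|\sum_ia_is_i\|\le\mu+1+3\mu\kappa+4\mu\le4\kappa\mu$. Consider the representations $A=w\cdot h$ with $w\ge0$, where the $h_i$ are the cuts with $u_g>v_g$ and the normalized rows with $a_i>0$. By Lemma 1(ii), one of them has $|w|\le3\mu+4\kappa^2\mu\le5\kappa^2\mu$. A basic solution that minimizes $|w|$ satisfies the same bound and has at most $n+1$ positive entries. We keep only these entries.

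*Applying the main case.* All hypotheses of Proposition 3 now hold for $c'$, with $\alpha'$ in place of $\alpha$. Let $\varphi$ be the resulting sum. On $P$ we have $\varphi\le c'+\kappa/\Theta\le c'+\varepsilon/2$, and hence
$$c+\varepsilon\ \ge\ c'+Z+\varepsilon/2\ \ge\ \varphi+Z .$$
Dropping the multiples of rows from $\varphi$ leaves a certificate for $c+\varepsilon$. Its weight is at most $5\kappa^2\mu+1+3\mu(\kappa+1)+\mu\le\kappa^3\mu$. □

## 5. Split proofs

*Proof of Theorem 2.* We prove (i) and (ii) together. For $0\le j\le H$, put
$$\varepsilon_j:=\varepsilon\kappa^{3(j-H)},\qquad\mu_j:=\kappa^{5j}.$$
We treat the rounds in order, and we show that $c+\varepsilon_j$ obtains a certificate of weight $\mu_j$ for each cut $c$ of round $j$.

Let $y$ be the split function of $c$. By Farkas' lemma, $c$ is a nonnegative combination of $-y$, the constant 1, the rows, and the cuts $c_i$ of earlier rounds. This is also true when these inequalities have no common solution. In that case $-1$ is such a combination, and $c$ is bounded below on $P$.

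All these functions are integral, so the nonzero ones have norm at least one. By Lemma 1(ii), the multipliers can be chosen with sum at most $\kappa\|c\|\le\kappa^2$. The same holds with $y-1$ in place of $-y$.

Put $\hat c:=c+\kappa^2\varepsilon_{j-1}$ and $\mu:=\kappa^2\mu_{j-1}$. By induction, $c_i+\varepsilon_{j-1}$ has a certificate of weight $\mu_{j-1}$ for each cut $c_i$ of an earlier round. Adding these certificates with the multipliers above shows that $\hat c+\alpha y$ and $\hat c+\beta(1-y)$ have certificates of weight $\mu$, for some $0\le\alpha,\beta\le\kappa^2$. Also $\|\hat c\|\le\kappa+1\le\mu$.

Apply Proposition 4 to $\hat c$ with accuracy $\kappa^2\varepsilon_{j-1}\le1$, using only the cuts derived for earlier rounds. It gives a certificate of weight $\kappa^3\mu=\mu_j$ for $c+2\kappa^2\varepsilon_{j-1}$, and hence for $c+\varepsilon_j$. This completes the induction.

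In every application,
$$\log\Theta=O\big(H\log\kappa+\log(1/\varepsilon)\big),\qquad\log\kappa=O(n\log(n\Delta)).$$
For a sufficiently large constant $C$, each application therefore adds at most $N$ cuts, and $2^{-N}\le\Theta^{-27}$. So there are at most $\ell N$ cuts in total, and each round raises the rank by at most $N$.

For the last claim in (ii), let $b:=N+\lceil3\log\kappa\rceil$. Scale each cut to norm one, round its coefficients to the nearest multiples of $2^{-b}$, and add $\kappa^22^{-b}$ to the constant term. By Lemma 1(i), this is a rounding rule with error at most $2^{-N}$. The resulting coefficients have $O(N)$ bits.

To prove (iii), let $G$ be the set of derived cuts and put $y:=-c_i$. Suppose that $c_i\ge0$ does not hold on $P(G)$. Then $t:=\max_{P(G)}y$ lies in $]0,\varepsilon]$. Since $y$ has integer coefficients and $\varepsilon<1$, it is not constant, so it is a split function. Lemma 3 with $p=0$ gives the cut $-(1-t)y\ge0$, which is $c_i\ge0$. □

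*Proof of Corollary 1.* Let $L$ be the encoding length of $P$. Bhardwaj and Narayanan [8, Proposition 1] show that the integer hull is reached in $O((L+1)^9)$ rounds of split cuts, where every cut and its split have encoding length polynomial in $L$. This is a finite split proof with $H$ and $\log\Delta$ polynomial in $L$.

Apply Theorem 2(i) and (iii) with $\varepsilon=1/2$. The resulting feasible derivation has rank at most $HN+1$ and implies all cuts of the proof. Its own cuts are valid for the integer hull, so together with the rows they describe it.

For fixed $n$, [7, Theorem 1.4] gives a split proof of the integer hull with polynomial total encoding length. The same argument then uses at most $\ell(N+1)$ cuts, which is polynomial in $L$. □

*Proof of Corollary 2.* We convert the tree into a split proof by a known argument (see [6, 14]). We may assume that no variable is branched on twice along a path. For a node $v$, let $d_v$ be the sum of $x_j$ over the variables fixed to 0 and of $1-x_j$ over those fixed to 1. Put $c_v:=c+\kappa^3d_v$.

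Let $v$ be a leaf, so that $c\ge0$ holds on the possibly empty face $P\cap\{d_v=0\}$. At a vertex of $P$, either $d_v=0$ or $d_v\ge1/\kappa$, by Cramer's rule. Also $|c|\le\kappa^2$ on $P$. Hence $c_v\ge0$ holds on $P$.

Now suppose that $v$ branches on $x_j$. On $P\cap\{x_j\le0\}$ and on $P\cap\{x_j\ge1\}$, the function $c_v$ agrees with the function of the corresponding child. So $c_v\ge0$ is a split cut for $x_j$, given the inequalities of the two children.

Ordering the inner nodes by height gives a split proof of $c\ge0$ with at most $T$ cuts, at most $n$ rounds, and coefficients bounded by $(n\Delta)^{O(n)}$. Its split functions are the variables $x_j$. The result follows from Theorem 2(i). □
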